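# AFFINE QUASI-EQUILIBRIUM SYSTEMS WITH OBSTACLES IN HILBERT BALLS: SHARP THRESHOLDS FOR APPROXIMATE SOLVABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns finite systems of variational inequalities in which each unknown lies in the unit ball of $\ell^2$, below a nonnegative obstacle. We determine the obstacles for which the Levitin-Polyak approximating solution sets are nonempty for every tolerance and every continuous affine operator. For a constant obstacle $p\in[0,1]$, a single inequality has this property exactly when $p=0$ or $p\ge1/\sqrt2$. A system of two or more inequalities has it exactly when $p\in\{0,1\}$. The existence part needs neither monotonicity nor compactness, and allows the radii to be Lipschitz functions of the state with values in $[r_0,1]$, $r_0>0$. For this class of problems, the results show precisely how far boundedness can replace compactness in a nonemptiness theorem stated by Chen and Liou.

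*Mathematics Subject Classification*: 49J40, 49K40, 90C33.

*Key words and phrases*: System of quasi-equilibrium problems, Affine variational inequality, Obstacle, Levitin-Polyak well-posedness, Brouwer degree.

## 1. INTRODUCTION

The equilibrium problem of Blum and Oettli [1] contains variational inequalities and complementarity problems as special cases. Well-posedness, which goes back to Tykhonov [2] and to Levitin and Polyak [3], asks that approximate solutions converge to exact ones. For systems it was studied by Hu, Fang, Huang and Wong [4] and by Peng and Wu [5]. Chen and Liou [6] treated systems of parametric strong quasi-equilibrium problems (SPSQEP) in normed spaces. Their metric characterizations require all approximating solution sets $\Omega_p(\delta,\epsilon)$ to be nonempty. Theorem 4.19 of [6] asserts that, under continuity assumptions, this holds once each parameter has one nonempty bounded approximating set. The argument extracts a norm convergent subsequence from a bounded sequence, so it is natural to ask what survives in infinite dimensions.

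Two limitations are known. First, exact solutions may be lost even for affine data. Frasca and Villani [7] found an affine variational inequality on a Hilbert ball with no solution. Ernst and Théra [8] proved that a linear operator gives solvable inequalities on all bounded closed convex sets exactly when it is pseudomonotone in the sense of Brezis. Second, approximate solutions may be lost for Lipschitz data. By a theorem of Lin and Sternfeld [9], every convex set that is not totally bounded has a Lipschitz self-map without approximate fixed points. These results do not decide whether *affine* problems on a given set have *approximate* solutions. The work of Yen and Yang [10] and of Tuan, Lim and Yen [11] on infinite-dimensional affine inequalities concerns solution sets and error bounds under finitely many inequality constraints.

We answer this question for balls cut by infinitely many coordinate bounds (Theorem 4.4). In the parametric case, with constraints $\|x_i\|\le1$ and $x_{i,n}\le p$ for all $n$, the answer is as follows.

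| Number of inequalities | Values $p\in[0,1]$ for which every affine problem is approximately solvable |
|---|---|
| one | $p=0$ or $p\ge1/\sqrt2$ |
| finitely many, at least two | $p=0$ or $p=1$ |

The counterexamples use an infinite chain of complementary solutions, which needs two positive bounds to be active at once. One ball has room for this when $2p^2<1$, and two balls have room when $p<1$.

Several ingredients are classical. Section 3 adapts the IMS localization method [12] and follows the idea of Smale's mod 2 degree [13], although our maps are not smooth Fredholm maps. Section 4 combines the idea of escaping along an infinite path [9] with complementary pivoting [14] and state-space realization [15].

## 2. PRELIMINARIES

Let $I=\{1,\dots,m\}$, let $X=(\ell^2)^m$ with its real Hilbert norm, and let $H\subset X$ be the product of the closed unit balls. Sequences are indexed from $0$. An *obstacle* is a sequence $a$ of *heights* $a_n\in[0,\infty]$. Put
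$$K(a,r)=\{\omega\in\ell^2:\|\omega\|\le r,\ \omega_n\le a_n\ \forall n\},\qquad K(a)=K(a,1).$$
Take obstacles $a^1,\dots,a^m$, a bounded linear operator $A$ on $X$, a vector $b\in X$, and Lipschitz functions $r_i:X\to[r_0,1]$ with $r_0>0$. Write $\Gamma_i(x)=K(a^i,r_i(x))$. We consider the problem of finding $x\in H$ such that, for each $i\in I$,
$$x_i\in\Gamma_i(x),\qquad\langle(Ax+b)_i,\omega-x_i\rangle\ge0\quad\forall\omega\in\Gamma_i(x).\tag{2.1}$$
This is (SPSQEP) with scalar single-valued data, $C_i=[0,\infty)$, $e_i=1$ and $\Psi_i=0$. Its Levitin-Polyak approximating set is
$$\Omega(\epsilon)=\{x\in H:\ d(x_i,\Gamma_i(x))\le\epsilon,\ \langle(Ax+b)_i,\omega-x_i\rangle\ge-\epsilon\ \ \forall i\in I,\ \forall\omega\in\Gamma_i(x)\}.$$

Two special cases will be used.

(1) If all $r_i\equiv1$, then (2.1) is the variational inequality on $\prod_iK(a^i)$.

(2) Suppose also that all heights equal a parameter $p\in[0,1]$. As in [6], $\Omega_p(\delta,\epsilon)$ is the union of the sets $\Omega(\epsilon)$ over the parameters within distance $\delta$ of $p$. The problem is *generalized L-P well-posed at $p$* if it is solvable at $p$ and every sequence $x^k\in\Omega_p(\delta_k,\epsilon_k)$ with $\delta_k,\epsilon_k\to0$ has a subsequence converging to a solution.

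**Definition 2.1.** The *critical height* of an obstacle is
$$\kappa(a)=\sup\Big\{\theta\in[0,1]:\sum_{n:\,a_n\le\theta}a_n^2<\infty\Big\}.$$
The obstacles $a^1,\dots,a^m$ satisfy *condition* (C) if $\kappa(a^i)\ge1/\sqrt2$ for all $i$, and $\kappa(a^i)<1$ for at most one $i$.

A constant obstacle $p\in(0,1]$ has critical height $p$. The zero obstacle has critical height $1$.

**Definition 2.2.** A nonempty bounded closed convex subset $K$ of a Hilbert space has *property* (AS) if every continuous affine operator $T$ satisfies
$$\inf_{x\in K}\sup_{\omega\in K}\langle Tx,x-\omega\rangle=0.$$

**Facts 2.3.** (i) In case (1), $\prod_iK(a^i)$ has (AS) if and only if $\Omega(\epsilon)\neq\emptyset$ for all $A$, $b$ and $\epsilon>0$.

(ii) Property (AS) passes to Hausdorff limits and to images under bounded linear maps.

For an image under $E$, apply (AS) to $E^*TE$. The other statements hold because $\langle Tx,x-\omega\rangle$ is Lipschitz on bounded sets.

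**Facts 2.4.** The normal cone to $K(a,r)$ at $x$ consists of the vectors $\lambda x+\mu$, where $\lambda\ge0$, $\lambda(r-\|x\|)=0$, and $\mu\in\ell^2$ is nonnegative and supported on $\{n:x_n=a_n\}$. This is the sum rule for normal cones, which applies because $0$ is feasible and interior to the ball.

We use the homotopy invariance of the Brouwer degree and its multiplicativity on Cartesian products [16], together with the following parity rule.

**Facts 2.5.** Let $R$ be a compact box of dimension $m+1$, let $Y$ be a Euclidean space, and let $\Phi:R\times Y\to\mathbb R^m\times Y$ be continuous and proper. If $\Phi$ does not take the value $z$ over any face of $R$ of codimension two, then $\sum_F\deg(\Phi|_{F\times Y},z)$ is even, where $F$ runs over the facets of $R$.

Indeed, after smoothing $\Phi$ and passing to a nearby regular value, the preimage is a compact one-dimensional manifold, which has an even number of boundary points.

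## 3. EXISTENCE OF APPROXIMATE SOLUTIONS

**Theorem 3.1.** *Assume* (C). *Then, for all $A$, $b$ and all Lipschitz radii $r_i:X\to[r_0,1]$, the set $\Omega(\epsilon)$ is nonempty for every $\epsilon>0$.*

We begin with two reductions. It suffices to treat data that approximate $A$ and $b$ in norm, and approximate the sets $K(a^i,r)$ in the Hausdorff metric uniformly in $r\le1$.

**(R1)** *With finitely many exceptions, each height is $0$, is $\infty$, or is **high**, meaning that it belongs to $a^1$ and lies in $[1/\sqrt2,1)$.*

Relabel so that $\kappa(a^i)=1$ for $i\ge2$. Given $\eta\in(0,1)$, put $\theta_1=(1-\eta)/\sqrt2$ and $\theta_i=1-\eta$ for $i\ge2$. Divide each height $a^i_n>\theta_i$ by $1-\eta$. The other heights are square summable, and we replace by zero a tail of them of norm at most $\eta$. Call the result $\tilde a^i$. The map $\omega\mapsto\omega\wedge\tilde a^i$ sends $K(a^i,r)$ into $K(\tilde a^i,r)$, and $\omega\mapsto(1-\eta)\omega$ maps in the opposite direction. Both move points by at most $\eta$. Finally, heights of at least $1$ may be replaced by $\infty$.

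**(R2)** *The coordinates of $X$ are divided into finite blocks numbered $0,1,2,\dots$. Block $0$ contains the exceptional coordinates and the support of $b$, and $B=\mathrm{Id}-A$ is block tridiagonal.*

Truncate $b$, and choose the blocks inductively so that the projections $P_n$ onto blocks $0,\dots,n$ satisfy
$$\|(\mathrm{Id}-P_{n+1})AP_n\|+\|P_nA(\mathrm{Id}-P_{n+1})\|\le2^{-n-1}\eta .$$
Deleting the entries outside the three central block diagonals changes $A$ by at most $\eta$.

Write $u[n]$ for the $n$th block of $u$, and $u^{\le N}$, $u^{>N}$ for its block truncations. Let $\beta=1+\|B\|$, and give $Z=[0,2]^m$ the maximum norm. For $s\in Z$, let $D_s$ multiply $x_i$ by $s_i$. One should think of $s_i$ as $1/(1+\lambda_i)$, where $\lambda_i$ is the multiplier of the $i$th ball.

For a path $\gamma:[0,\infty)\to Z$, let $D_\gamma$ act on block $n$ as $D_{\gamma(n)}$. Points of $Z$ are identified with constant paths. Let $\Pi$ replace each coordinate of height zero by its minimum with $0$, and leave the others unchanged. Define
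$$g_\gamma(u)=u-\Pi(D_\gamma Bu),$$
$$\sigma_N(s)=\inf\{\|g_s(u)\|:\ u=u^{>N}\text{ finitely supported},\ \|u\|=1\}.$$
The functions $\sigma_N$ are uniformly bounded, $\beta$-Lipschitz and nondecreasing in $N$. Hence they converge uniformly to a $\beta$-Lipschitz function $\sigma$, and $\sigma(0)=1$.

Fix $\epsilon>0$ with $6(m+1)\epsilon<r_0$. Let $U$ be the component of $0$ in $\{s\in Z:\sigma(s)>\epsilon\}$. Choose $N_0$ with $\sigma_{N_0}\ge\epsilon/2$ on $U$, and an integer $L\ge16\beta/\epsilon^2$. The *compression* of a map to a set of blocks is its restriction to these blocks, followed by the projection onto them.

**Lemma 3.2.** *There is $\ell>0$ such that every $\ell$-Lipschitz path $\gamma$ in $U$, called a slow path, has the following properties.*

(i) *$\|g_\gamma(u)\|\ge\frac\epsilon4\|u\|$ for every finitely supported $u=u^{>N_0}$.*

(ii) *If $N\ge N_0$, $\xi$ is finitely supported and $g_\gamma(\xi)^{>N}=0$, then $\|\xi^{>N+L}\|\le\epsilon\|\xi\|$.*

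(iii) *If $N_0\le l<l'$ are integers and $\gamma(l)=\gamma(l')=0$, then the compression of $g_\gamma$ to blocks $l+1,\dots,l'$ vanishes only at $0$ and has degree $\pm1$.*

*Proof.* Let a nonnegative sequence $(\chi_n)_{n\in\mathbb Z}$ act by multiplying block $n$ by $\chi_n$. It commutes with $\Pi$ and $D_\gamma$. Since $\Pi$ is nonexpansive and $B$ is tridiagonal,
$$\|g_\gamma(\chi u)-\chi g_\gamma(u)\|^2\le8\beta^2\sum_n\big[(\chi_{n+1}-\chi_n)^2+(\chi_n-\chi_{n-1})^2\big]\|u[n]\|^2.\tag{3.1}$$

(i) For a positive integer $J$ and $j\in\mathbb Z$, put $\chi^j_n=(J-|n-j|)^+$. Then $\sum_j(\chi^j_n)^2=(2J^3+J)/3$ and $\sum_j(\chi^j_{n+1}-\chi^j_n)^2=2J$ for every $n$. Freezing $\gamma$ at a block in the support of $\chi^ju$ gives
$$\|g_\gamma(\chi^ju)\|\ge(\epsilon/2-2J\ell\beta)\|\chi^ju\|.$$
Take $\ell^2$-norms in $j$ and use (3.1). This yields
$$\|g_\gamma(u)\|\ge(\epsilon/2-2J\ell\beta-7\beta/J)\|u\|.$$
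Choose $J$ large and then $\ell$ small.

(ii) Let $\chi_n=0$ for $n\le N$ and $\chi_n=1$ for $n\ge N+L$, with linear interpolation. Then $\chi g_\gamma(\xi)=0$. By (i) and (3.1), $\frac\epsilon4\|\chi\xi\|\le4\beta\|\xi\|/L$, which gives the claim.

(iii) Call the compression $g'$, and suppose $g'(u)=0$. Since $\gamma(l')=0$, we get $u[l']=0$, so block $l'+1$ of $g_\gamma(u)$ vanishes. Block $l$ vanishes because $\gamma(l)=0$. Thus $g_\gamma(u)=0$, and $u=0$ by (i).

For $\tau\in[0,1]$, consider the slow paths
$$\gamma_\tau(v)=\gamma\big(l+\tau(l'-l-|v-l'|)^+\big).$$
They vanish at $l$ and $2l'-l$. By the previous paragraph, the compressions of $g_{\gamma_\tau}$ to blocks $l+1,\dots,2l'-l$ all have the same degree. For $\tau=0$ the compression is the identity. For $\tau=1$ it has the form $(u',u'')\mapsto(g'(u'),g''(u',u''))$, because $\gamma_1=\gamma$ on $[l,l']$ and $\gamma(l')=0$. Scaling $u'$ to zero inside $g''$ creates no new zeros. Hence $1=\deg g'\cdot\deg g''(0,\cdot)$. ∎

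The next lemma supplies vectors that fill the balls where $\sigma$ is small.

**Lemma 3.3.** *For each $N$ there is a Lipschitz map $u:Z\to X$, with values supported in blocks beyond $N$, such that:*

(i) *$\|u(s)\|=m+1$ if $\sigma(s)\le3\epsilon$, and $u(s)=0$ if $\sigma(s)\ge4\epsilon$;*

(ii) *$\|g_s(u(s))\|\le6(m+1)\epsilon$, and every coordinate of $u(s)$ has modulus at most $1/2$.*

*Proof.* Put $h=\epsilon/(2\beta)$ and take a finite $h$-net in $\{\sigma\le4\epsilon\}$. For each net point $s'$, choose $4(m+1)^2$ finitely supported unit vectors $v$ with $\|g_{s'}(v)\|\le5\epsilon$. Choose them successively beyond block $N$, leaving two empty blocks between any two supports.

Let $v(s)$ be the sum of all these vectors, those belonging to $s'$ having weight $(2h-|s-s'|)^+$. Their images under $g_s$ have disjoint supports, so $\|g_s(v(s))\|\le6\epsilon\|v(s)\|$. Each coordinate of $v(s)$ has modulus at most $\|v(s)\|/(2m+2)$, and $\|v(s)\|\ge h$ when $\sigma(s)\le4\epsilon$. Set $u=\rho v/\max\{h,\|v\|\}$, where $\rho:Z\to[0,m+1]$ is Lipschitz, equals $m+1$ on $\{\sigma\le3\epsilon\}$ and vanishes on $\{\sigma\ge4\epsilon\}$. ∎

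*Proof of Theorem 3.1.* We truncate the problem by moving $s$ slowly to $0$ inside $U$. Since $U$ need not be contractible, different regions need different truncations.

**Step 1: finite-dimensional models.** Divide $Z$ into closed cubes of side $\Delta$, where $\beta\Delta\le\epsilon/2$ and $2\Delta\|b\|<r_0$. Let $Q_1=[0,\Delta]^m,Q_2,\dots,Q_q$ be the cubes that meet $\{s\in U:\sigma(s)\ge3\epsilon\}$. The $\Delta$-neighborhood of each $Q_j$ in $Z$ lies in $U$.

Let $\pi_j(s,\cdot):[0,1]\to Z$ go straight from $s$ to the center of $Q_j$ during $[0,1/2]$, and then follow a fixed polygonal path in $U$ to $0$. For $j=1$, take this polygonal path to be a segment. For $s\in\bigcup_jQ_j$, the formula
$$\tau\mapsto\pi_j\big(s,(1-|\tau|)(1-d(s,Q_j)/\Delta)^+\big),\qquad-1\le\tau\le1,$$
defines a loop in $U$ based at $s$. Its midpoint is $0$ when $s\in Q_j$.

Put $N_1=N_0+L$ and $N_2=N_1+L$. Let $\gamma_s$ stay at $s$ until time $N_2+1$, traverse these $q$ loops in order on a sufficiently slow schedule independent of $s$, and then stay at $s$. We obtain slow paths, Lipschitz in $s$, and integers $N_2+1<n_1<\dots<n_q$ such that
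$$\gamma_s(n_j)=0\quad\text{for }s\in Q_j.\tag{3.2}$$
Moreover, $\gamma_s([0,n_1])\subset Q_1$ for $s\in Q_1$.

Let $a'$ be obtained from $a=(a^1,\dots,a^m)$ by replacing the high heights beyond block $N_1$ by $\infty$. Put $\Pi'(y)=y\wedge a'$, so that $\Pi'=\Pi$ beyond block $N_1$. Define
$$G_s(\xi)=\xi-\Pi'\big(D_{\gamma_s}(B\xi-b)\big).$$
This map is $(1+2\beta)$-Lipschitz in $\xi$. Let $Y_j$ be the span of blocks $0,\dots,n_j$, and let $G^j_s$ be the compression of $G_s$ to $Y_j$. For $s\in Q_j$ and $\xi\in Y_j$, block $n_j$ of $G^j_s(\xi)$ equals $\xi[n_j]$. Therefore
$$\|G_s(\xi)\|\le(1+2\beta)\|G^j_s(\xi)\|.\tag{3.3}$$

Take $u$ from Lemma 3.3 with $N=N_2+2$. On $R_j\times Y_j$, where $R_j=[\Delta/2,1]\times Q_j$, define
$$x=\xi^{\le N_2}+u(s),\qquad\psi_i=\max\{\|x_i\|-r_i(x),\ s_i-t\},$$
$$\Phi^j(t,s,\xi)=(\psi_1,\dots,\psi_m,G^j_s(\xi)).$$
The map $\Phi^j$ is locally Lipschitz. It is proper: a bound on $\psi$ bounds $\xi^{\le N_2}$, and then (3.3) and Lemma 3.2(i) bound $\xi^{>N_2}$.

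**Step 2: some $\Phi^j$ has a zero with $t=1$.** Suppose not. Consider first a facet $[\Delta/2,1]\times F$ that belongs to only one of the boxes $R_j$. There are no zeros over it, as the three possible cases show.

- If $F\subset\{s_i=2\}$, then $\psi_i>0$.
- If $F\subset\{s_i=0\}$, then $G^j_s(\xi)=0$ forces $\xi_i^{\le N_2}=0$. Also $u(s)_i=g_s(u(s))_i$. Thus $\|x_i\|\le6(m+1)\epsilon<r_0$, and $\psi_i<0$.
- Otherwise $F$ lies in a cube that was not selected, so $\sigma<3\epsilon$ on $F$. Then $\|x\|\ge m+1$, and some $\psi_i$ is positive.

Next let $t=\Delta/2$. A zero has all $s_i\le\Delta/2$, so only $j=1$ can occur. On $Q_1$ we have $u=0$. Multiply the term $\Pi'(\cdots)$ in $G^1_s$ by $\tau\in[0,1]$. Every zero of this homotopy satisfies $\|\xi\|\le2\Delta\|b\|<r_0$, and hence $s_i=\Delta/2$ for all $i$. For $\tau=0$ the map is a translation near its only zero. So the degree over this facet is odd.

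Locally Lipschitz images of lower-dimensional sets have measure zero. We can therefore choose an arbitrarily small $z\in\mathbb R^m\times Y_q$ such that, for each $j$, its projection $z^j$ onto $\mathbb R^m\times Y_j$ is not a value of $\Phi^j$ over any face of codimension two. By properness, replacing $0$ by $z^j$ does not change the degrees just computed.

Now let $F$ be a common facet of $R_j$ and $R_k$, with $j<k$. Write $\xi=(\xi',\xi'')\in Y_j\oplus(Y_k\ominus Y_j)$. By (3.2), over $F$ we have
$$\Phi^k(t,s,\xi)=\big(\Phi^j(t,s,\xi'),V(s,\xi',\xi'')\big),$$
where $V(s,0,\cdot)$ is the compression of $g_{\gamma_s}$ to blocks $n_j+1,\dots,n_k$. By Lemma 3.2(iii), this compression has degree $\pm1$. Homogeneity and compactness also give constants $c,C>0$ with
$$\|V(s,\xi',\xi'')\|\ge c\|\xi''\|-C\|\xi'\|\qquad(s\in Q_j\cap Q_k).$$
In the second component only, move $s$ to a fixed point of $Q_j\cap Q_k$, and scale $\xi'$ and the target value to zero. The solutions stay in a compact set over the relative interior of $F$. Hence
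$$\deg(\Phi^k|_{F\times Y_k},z^k)\equiv\deg(\Phi^j|_{F\times Y_j},z^j)\pmod2.$$

Add the relations of Facts 2.5 over $j$. Common facets cancel modulo $2$, and exactly one remaining facet has odd degree. This is a contradiction.

**Step 3: the zero gives an approximate solution.** Take a zero with $t=1$. Then $G_s(\xi)=0$ by (3.3), and for every $i$,
$$s_i\le1,\qquad\|x_i\|\le r_i(x),\qquad(1-s_i)(r_i(x)-\|x_i\|)=0.\tag{3.4}$$
Lemma 3.2(ii) gives $\|\xi^{>N_2}\|\le\epsilon\|\xi\|$, so $\|\xi\|\le2\sqrt m$. Put $y=\Pi'(D_s(Bx-b))$. Since the supports of $\xi^{\le N_2}$ and $u(s)$ are separated,
$$x-y=G_s(\xi^{\le N_2})+g_s(u(s))=O(\epsilon).\tag{3.5}$$
Here and below, the constants depend only on $m,\beta,\|b\|,r_0$.

We claim that $x$ satisfies the high bounds omitted from $a'$. If $\xi$ attains a high bound in one of the blocks $1,\dots,N_1$, then one coordinate of $x_1$ is at least $1/\sqrt2$. Since $\|x_1\|\le1$, all its other coordinates are at most $1/\sqrt2$, as required. If $\xi$ attains no such bound, then $g_{\gamma_s}(\xi)^{>0}=0$. Lemma 3.2(ii), now with $N=N_0$, gives $\|\xi^{>N_1}\|\le2\sqrt m\,\epsilon<1/2$. Together with Lemma 3.3(ii), this proves the claim.

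By the claim and (3.5), $x_i$ is within $O(\epsilon)$ of $x_i\wedge a^i\in\Gamma_i(x)$. For $\omega\in\Gamma_i(x)$, the projection inequality for $\Pi'$ reads
$$\langle s_i(Bx-b)_i-y_i,\ \omega-y_i\rangle\le0.$$
Using (3.5) and then (3.4), we obtain
$$s_i\langle(Ax+b)_i,x_i-\omega\rangle\le(1-s_i)\langle x_i,\omega-x_i\rangle+O(\epsilon)\le O(\epsilon).$$
Finally, either $s_i=1$ or $r_0\le\|x_i\|\le s_i(\beta\sqrt m+\|b\|)+O(\epsilon)$. So $s_i$ stays bounded away from zero as $\epsilon\to0$. Thus $x\in\Omega(C\epsilon)$ for small $\epsilon$, with $C$ independent of $\epsilon$. ∎

## 4. SHARPNESS AND LEVITIN-POLYAK WELL-POSEDNESS

We now show that (C) is necessary. The construction starts from a small complementarity problem.

Given a $4\times3$ matrix $M$, call $x=M\nu$ a *cell solution* if $0\ne\nu\in\mathbb R^3_+$ and
$$x_k\le1,\qquad\nu_k(1-x_k)=0\qquad(k=1,2,3).$$
Write $x'=(x_1,x_3,x_4)$ and $x''=x_2$. Call $x$ *outer* if $\|x'\|^2\ge2$. Call it *inner* if it equals $(1-\theta,1,\theta,0)$ or $(0,\theta,1,0)$ for some $\theta\in[0,1]$.

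**Lemma 4.1.** *There is a continuous path of matrices from $M_0$ to $M_1$, where*
$$M_0\nu=(-\nu,0),\qquad M_1\nu=(\nu_1,\nu_2,\nu_3,2\nu_2-2\nu_1),$$
*along which every cell solution is inner or outer, and $M\nu\ne0$ whenever $0\ne\nu\ge0$.*

*Proof.* Put
$$T_\theta=\begin{pmatrix}1&1-\theta&0\\0&1&2\\-1&\theta&1\end{pmatrix}.$$

(a) Raise the fourth row of $M_0$ linearly to $(4,4,4)$. There are no cell solutions.

(b) Move the first three rows linearly to $T_{-1}$. Their entries are at most $2$. A cell solution therefore has $\sum\nu_k\ge1/2$, so $x_4\ge2$ and it is outer.

(c) Lower the fourth row to zero, and then increase $\theta$ from $-1$ to $1$. If $\nu_3>0$, then $x_3=1$ and $x_2-x_3=\nu_1+(1-\theta)\nu_2+\nu_3>0$, which is impossible. Support $\{1\}$ gives $x_1=1$ and $x_3=-1$, an outer solution. Supports $\{2\}$ and $\{1,2\}$ require $\theta\ge0$, when the fourth row is already zero. They give $(1-\theta,1,\theta,0)$ and $(1,1,0,0)$.

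(d) Continue with
$$M\nu=\big(\nu_1,\ \nu_2+c_1\nu_3,\ c_2(\nu_2-\nu_1)+\nu_3,\ c_3(\nu_2-\nu_1)\big),$$
where $(c_1,c_2,c_3)$ follows the segments
$$(2,1,0)\to(2,2,0)\to(0,2,0)\to(0,2,2)\to(0,0,2).$$
The possible supports of $\nu$ give the following solutions.

- If $\nu_1,\nu_3>0$, then $x_1=x_3=1$, so $x$ is outer.
- Support $\{1\}$ gives $(1,0,-c_2,-c_3)$, which is outer.
- Supports $\{1,2\}$ and $\{3\}$ give $(1,1,0,0)$ and $(0,c_1,1,0)$ with $c_1\le1$. Both are inner.
- If $\nu_1=0<\nu_2$, then on the first two segments $x=(0,1,1,0)$. On the last two, $\nu_2=1$ and $c_2\le x_3\le1$. This forces $x_4=c_3=2$, so $x$ is outer.

In each stage the formulas show that $M\nu=0$ and $\nu\ge0$ imply $\nu=0$. ∎

For the next two statements, assume that
$$m=1,\ R_1>\sqrt2,\qquad\text{or}\qquad m=2,\ R_1,R_2>1.\tag{4.1}$$
Let $x$ have coordinates $(j,k)$, with $j\ge0$ and $k=1,\dots,4$. Those with $k\le3$ are *constrained*: they must be at most $1$. All other coordinates introduced below are *free*. Let $x'$ collect the coordinates with $k\in\{1,3,4\}$, and $x''$ those with $k=2$.

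Fix $\alpha\in(0,1/10)$ small enough for the square roots below to be real. Define a Hilbert space $W=\bigoplus_iW_i$ and an affine map $E$ into it as follows.

- If $m=1$, then $W$ consists of triples $(x,y,\rho)$, and
$$E(x)=\Big(x,\ \sqrt{2\alpha}\,x',\ \sqrt{R_1^2-2-3\alpha}\Big).$$
- If $m=2$, then $W_1$ and $W_2$ consist of pairs $(x',\rho_1)$ and $(x'',\rho_2)$, and $E$ appends the constants $\rho_i=\sqrt{R_i^2-1-\alpha}$.

In both cases,
$$\begin{aligned}\|x'\|\le1\text{ and }\|x''\|\le1&\ \Longrightarrow\ \|E(x)_i\|<R_i\text{ for all }i,\\ \|x'\|^2\ge2\text{ or }\|x\|^2\ge5/2&\ \Longrightarrow\ \|E(x)_i\|>R_i\text{ for some }i.\end{aligned}\tag{4.2}$$
A single inner solution satisfies the first premise. Two inner solutions on disjoint coordinates satisfy the second, because the first kind has $\|x\|^2\ge3/2$ and the second kind has $\|x'\|=1$.

We regard $x$ as an element of $W$ by appending zeros. For $\nu$ supported on the constrained coordinates, define a norm continuous path of affine maps $\Theta_t(\nu)\in W$, $0\le t\le1$, in five successive phases.

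1. Keep $\Theta_t(\nu)=-\nu$.
2. Move linearly to $E(-\nu)$. From now on $\Theta_t(\nu)=E(x)$, with $x$ as described below.
3. On every cell $\{(j,1),(j,2),(j,3),(j,4)\}$, let $x=M\nu$, with $M$ following the path of Lemma 4.1.
4. Under $M_1$ the third coordinate is decoupled from the others. We may therefore regroup the coordinates into the cells $\{(j,1),(j,2),(j+1,3),(j,4)\}$. Run the path backwards on these cells. On the leftover coordinate $o=(0,3)$, keep $x_o=\nu_o$.
5. Put $x_o=\nu_o+\tau$ and increase $\tau$ from $0$ to $2$.

**Lemma 4.2.** *There is $\delta>0$ for which no triple $(t,\nu,w)$ satisfies all of the following conditions:*

(i) *$w\in W$, $\|w_i\|\le R_i$ for all $i$, the constrained coordinates of $w$ are at most $1$, and $\nu\ge0$ is supported on those equal to $1$;*

(ii) *$\|w-\Theta_t(\nu)\|\le\delta(1+\|\nu\|)$;*

(iii) *$t=1$, or $\|w_i\|\ge R_i-\delta(1+\|\nu\|)$ for some $i$.*

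*Proof.* Suppose such triples exist along a sequence $\delta\to0$. Lemma 4.1 and compactness give $c>0$ with $\|\Theta_t(\nu)\|\ge c\|\nu\|$ for all $t$ and $\nu\ge0$. Hence the vectors $\nu$ are bounded, and $w-\Theta_t(\nu)\to0$.

Call a cell active if $\nu$ does not vanish on it. By (i), at most $\sum R_i^2$ cells are active. Pass to a subsequence along which $t$ converges within one closed phase and the number of active cells is constant. We may also assume that the restrictions of $\nu$ and $w$ to these cells, listed in order, and to the coordinate $o$ converge. Each active cell has a constrained coordinate equal to $1$, so its limit is a cell solution.

In phases 1, 2 and 5 there are no active cells, since $M_0$ has no cell solutions. In phases 1 and 2 it follows that $\lim\|w_i\|<R_i$ for all $i$, contrary to (iii). In phase 5 the limit satisfies $\tau\le x_o\le1$. Thus $t<1$ eventually, and (4.2) again contradicts (iii).

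In phases 3 and 4 we obtain a finite list of inner or outer solutions. In phase 4 a nonzero limit of $x_o$ equals $1$, and we count it as the inner solution $(0,0,1,0)$. If the list is empty or consists of one inner solution, (4.2) contradicts (iii). In every other case, (4.2) contradicts (i). ∎

We next build one fixed affine operator for which the ball multipliers play the role of $t$.

**Theorem 4.3.** *Under* (4.1), *the set*
$$K=\prod_{i=1}^m\{(x,y)\in\ell^2\oplus\ell^2:\ \|x\|^2+\|y\|^2\le R_i^2,\ x_n\le1\ \forall n\}$$
*does not have property* (AS).

*Proof.* Take $\delta$ from Lemma 4.2, and let $D_s$ again multiply the $i$th factor by $s_i$. For $s\in[0,1]^m$, put $t(s)=\min_is_i$ and consider
$$(\nu,1)\mapsto D_s^{-1}\big(\Theta_{t(s)}(\nu)+\nu\big).$$
By phase 1, this map is zero when $t(s)$ is small, and we define it to be zero when $t(s)=0$. After composition with the projection onto the constrained coordinates, it is a norm continuous family of linear maps $W\oplus\mathbb R\to W$. Bernstein approximation gives an operator polynomial $C(s)=\sum_{|k|\le d}s^kC_k$, where $k$ is a multi-index, such that
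$$\|D_sC(s)(\nu,1)-\nu-\Theta_{t(s)}(\nu)\|\le\tfrac\delta2(1+\|\nu\|).\tag{4.3}$$

For each $k\ne0$, choose $i(k)$ with $k_{i(k)}>0$, and let $k^-$ be $k$ with that entry decreased by one. Choose $\eta>0$ with $\eta\sum_k(1+\|C_k\|)\le\delta/2$. Write the points of the ambient space of $K$ as
$$v=\big(w,\ \eta h,\ (\eta u_k)_{0<|k|\le d}\big),\qquad w,h\in W,\quad u_k\in W\oplus\mathbb R.$$
Here $w_i$ and $h_i$ belong to factor $i$, and $u_k$ belongs to factor $i(k)$. All coordinates of $h$ and $u_k$ are free. Each factor then has infinitely many constrained and infinitely many free coordinates, as required. Put
$$u_0=(h-w,1),\qquad f=\sum_kC_ku_k,\qquad Sv=\big(f,\ \eta f,\ (\eta u_{k^-})_{k\ne0}\big),$$
and let $Tv=v-Sv$. This operator is continuous and affine.

Suppose $\bar v\in K$ satisfies $\sup_{\omega\in K}\langle T\bar v,\bar v-\omega\rangle\le\epsilon$. Let $v$ be the projection of $\bar v-T\bar v$ onto $K$. Then $\|v-\bar v\|^2\le\epsilon$, and $\bar v-T\bar v-v$ is normal to $K$ at $v$. By Facts 2.4,
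$$(Tv)_i+\lambda_iv_i+\mu_i=O(\sqrt\epsilon),$$
with the corresponding complementarity conditions. The constants here and below depend only on the fixed construction.

Put $s_i=1/(1+\lambda_i)$ and $\nu=D_s\mu$. Then $v=D_sSv-\nu+O(\sqrt\epsilon)$. Up to errors $O(\sqrt\epsilon)$, this says
$$w=D_sf-\nu,\qquad h=D_sf,\qquad u_k=s_{i(k)}u_{k^-}.$$
Subtraction gives $u_0=(\nu,1)$. Induction then gives $u_k=s^k(\nu,1)$ and $f=C(s)(\nu,1)$, again up to $O(\sqrt\epsilon)$. By (4.3) and the choice of $\eta$, both
$$\|w-\Theta_{t(s)}(\nu)\|\quad\text{and}\quad\|(\eta h,(\eta u_k)_{k\ne0})\|$$
are at most $\frac\delta2(1+\|\nu\|)+O(\sqrt\epsilon)$. Moreover, either $t(s)=1$, or some $\lambda_i$ is positive and $\|v_i\|=R_i$. For small $\epsilon$, the triple $(t(s),\nu,w)$ contradicts Lemma 4.2. ∎

**Theorem 4.4.** *For obstacles $a^1,\dots,a^m$, the following statements are equivalent:*

(i) *condition* (C) *holds;*

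(ii) *$\Omega(\epsilon)\ne\emptyset$ for all $\epsilon>0$, all $A$ and $b$, and all Lipschitz radii with values in some interval $[r_0,1]$, $r_0>0$;*

(iii) *$\prod_iK(a^i)$ has property* (AS).

*Proof.* Theorem 3.1 gives (i)⇒(ii), and Facts 2.3(i) gives (ii)⇒(iii).

For the last implication, let $a$ be an obstacle with $\kappa(a)<\theta<1$. The squares of its heights in $(0,\theta]$ have infinite sum. Hence there are infinitely many disjoint finite index sets $J$ for which the restriction $a_J$ has norm in $[\theta/2,\theta]$. To obtain one, take a single height of at least $\theta/2$, or add smaller heights until the norm first reaches $\theta/2$. Let $c$ be a cluster point of these norms.

Given $\eta>0$, select infinitely many of the sets so that $\sum(\|a_J\|-c)^2\le\eta^2$, leaving infinitely many unused. Merge the unused sets into infinitely many finite sets with $\|a_J\|\ge1$. The map
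$$\omega\mapsto\big(\langle\omega,a_J\rangle/\|a_J\|\big)_J$$
sends $K(a)$ onto $\{z:\|z\|\le1,\ z_J\le\|a_J\|\ \forall J\}$, with right inverse $z\mapsto\sum z_Ja_J/\|a_J\|$. This image is within Hausdorff distance $\eta$ of the unit ball with infinitely many heights $c$ and infinitely many free coordinates. After division by $c$, that set is a factor of the kind in Theorem 4.3, with radius $1/c\ge1/\theta$.

If (C) fails, we can do this for one factor with $\theta<1/\sqrt2$, or for two factors with $\theta<1$. Project away the other factors. By Facts 2.3(ii), statement (iii) would contradict Theorem 4.3. ∎

**Corollary 4.5.** (i) *If $\sup_na_n<1/\sqrt2$, then $K(a)$ has* (AS) *if and only if $a\in\ell^2$.*

(ii) *For a constant obstacle $a\equiv p\in[1/\sqrt2,1)$, the set $K(a)$ has* (AS), *but $K(a)\times K(a)$ does not.*

We return to the parametric case (2). Put $\Lambda_1=\{0\}\cup[1/\sqrt2,1]$ and $\Lambda_m=\{0,1\}$ for $m\ge2$. Let $\mathscr M$ denote the Kuratowski measure of noncompactness.

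**Corollary 4.6.** (i) *Let $p\in\Lambda_m$. For all $A$ and $b$, the sets $\Omega_p(\delta,\epsilon)$ with $\delta,\epsilon>0$ are nonempty. The problem is generalized L-P well-posed at $p$ if and only if $\mathscr M(\Omega_p(\delta,\epsilon))\to0$ as $(\delta,\epsilon)\to(0,0)$.*

(ii) *Let $p\in[0,1]\setminus\Lambda_m$. There are $A$, $b$ and $\delta,\epsilon>0$ such that $\Omega_p(\delta,\epsilon)=\emptyset$.*

*Proof.* Write $K(p)$ for the set with constant obstacle $p$. The map $p\mapsto K(p)$ has closed graph. It is lower semicontinuous, since $\omega\wedge p'\to\omega$ for $\omega\in K(p)$ as $p'\to p$.

(i) Nonemptiness follows from Theorem 4.4, so approximating sequences exist. If the measures tend to zero, every such sequence is totally bounded. Its cluster points are solutions, by the two properties just noted. Conversely, well-posedness makes the solution set compact and forces the excess of $\Omega_p(\delta,\epsilon)$ over it to tend to zero. Hence the measures tend to zero.

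(ii) Theorem 4.4 and Facts 2.3(i) give data for which some $\Omega(\epsilon)$ is empty at $p$. For $0<p'<p''$ we have $(p'/p'')K(p'')\subset K(p')\subset K(p'')$. Thus $K(\cdot)$ is Hausdorff continuous at $p>0$, and the emptiness persists near $p$ with a smaller tolerance. ∎

Even under (C), exact solutions cannot be guaranteed. The next example is in the spirit of [7].

**Example 4.7.** Let $m=1$ and $r_1\equiv1$, and let $a$ be any obstacle. Put $(Ax+b)_0=1/2$ and $(Ax+b)_n=-\frac n{n+1}x_{n-1}$ for $n\ge1$. A solution would satisfy $Ax+b+\lambda x+\mu=0$ as in Facts 2.4. Induction on the coordinates gives $\lambda>0$, $\mu=0$ and
$$x_n=-\frac1{2(n+1)\lambda^{n+1}}.$$
If $\lambda<1$, then $x\notin\ell^2$. If $\lambda\ge1$, then $\|x\|^2\le\pi^2/24<1$, contrary to $\lambda>0$. So there is no solution.

**Remark 4.8.** Every problem in case (2) satisfies the hypotheses of Theorems 4.8, 4.9 and 4.19 of [6]. The data are continuous, the constraint map is closed and lower semicontinuous, and $\Omega_p(\delta,\epsilon)$ is bounded and contains $0$ for large $\epsilon$. Example 4.7 shows that the exact solvability asserted in the first two theorems can fail at every parameter. By Corollary 4.6, the nonemptiness asserted in the third holds at $p$ for all affine data precisely when $p\in\Lambda_m$. Our classification concerns scalar data and finite index sets; general ordering cones and infinite systems are not covered.
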